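# WHEN THE OUTPUT OF A COMPOUND SEGMENTATION LOSS DETERMINES THE POSTERIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clinical decisions such as the placement of a treatment margin read a segmentation as a map of probabilities. The standard training loss, cross-entropy plus soft Dice, is not minimized by these probabilities. A recent label-free calibration map undoes the distortion, but its guarantee covers only exact stationary points with one foreground class. We determine when this loss controls the posterior away from stationarity. With one foreground class, the mean squared error of the map is at most an absolute constant times the excess risk, plus a term for the fluctuation of the mask's volume. This holds for every output and every law of the mask. The constant does not depend on the image size, the object size, the attained Dice or the Dice weight. With a softmax over two or more foreground classes, no decoder satisfies such a bound. From four classes on, even the exact optimum is ambiguous: one output is the unique minimizer both when a predicted organ is almost certainly right and when it is almost certainly wrong. This ambiguity requires a poorly segmented class. If every class has Dice at least 1/3, a monotone variational inequality recovers the posterior for any number of classes, with error at most the norm of the logit gradient.

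## 1 INTRODUCTION

A contour drawn at a probability level is only as reliable as the probabilities behind it. For a network trained with cross-entropy (CE), the reason to trust them is quantitative. By Pinsker's inequality, their mean squared distance to the posterior is at most half the excess risk, so a nearly optimal network is nearly right.

However, medical segmentation networks are usually trained with CE plus soft Dice, the default of nnU-Net (Isensee et al., 2021). This loss is improper and nonconvex, and it couples all voxels. Lux et al. (2026a) showed that its stationarity condition can be inverted in closed form, given the foreground fraction $f$ and the Dice $D$ of the image. They estimate both from the output by a fixed point, which gives a calibration map that needs no labels.

Two questions decide how far such a map can be trusted. The first is stability. Networks are never exactly stationary, and Lux et al. caution that errors may be amplified for small objects. The second is whether a multi-class output determines the posterior at all. Their uniqueness proof covers one foreground class. With several, their estimator overestimated the fraction of a thin class 7.7-fold until it was restricted to a neighborhood of the prediction.

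In this work, we address both questions. (1.) With one foreground class, the label-free map satisfies an excess-risk bound of the same form as CE, with an absolute constant (Sec. 3). (2.) Under a softmax, such a bound exists *only* for one foreground class. From four classes on, even the global minimizer does not determine the posterior (Sec. 4). (3.) Among posteriors for which every class has Dice at least $1/3$, recovery is possible for any number of classes, and we give the decoder (Sec. 5).

## 2 RELATED WORK

Dice-trained networks are overconfident (Mehrtash et al., 2020) and biased in volume (Bertels et al., 2021). Nordström et al. (2023) characterize the minimizers of soft Dice alone, which are essentially binary. Dai & Li (2023) bound the excess Dice risk by the error of estimated probabilities, the opposite direction to ours. Lux et al. (2026b) change the training gradients to improve calibration.

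For pointwise losses, posterior recovery is the subject of the theory of proper composite losses (Reid & Williamson, 2010). Agarwal (2014) studies *strongly proper* losses, whose excess risk dominates the squared error of the posterior estimate. Charoenphakdee et al. (2021) invert the focal loss. Błasiok et al. (2023) bound calibration error by the amount that post-processing can reduce a proper loss, and our Corollary 1 follows their idea. These results do not cover a link that depends on the whole image and has to be estimated from the output.

The closest work is Lux et al. (2026a). The map, the fixed point for $(f,D)$, its uniqueness for one class and the multi-class balance condition are theirs. Estimation through a monotone variational inequality has been used for generalized linear models by Juditsky & Nemirovski (2019).

To our knowledge, neither an excess-risk bound for the posterior nor a failure of identifiability caused by the softmax was known for CE + Dice.

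## 3 WHAT THE EXCESS RISK SAYS ABOUT THE POSTERIOR

This section treats one foreground class. Proofs are in Sup. A and C. We fix an image with $N$ voxels and write $\langle v\rangle=\frac1N\sum_i v_i$ and $\|v\|^2=\langle v^2\rangle$. Operations on vectors act voxelwise. The mask $Y\in[0,1]^N$ has an arbitrary law given the image, its posterior is $\eta=\mathbb E Y$, and the output is $q\in(0,1)^N$. A deterministic $Y=\eta$ is a *soft label*.

### 3.1 THE LOSS AND THE LABEL-FREE MAP

For a Dice weight $w>0$, the loss is

$$L(q,Y)=-\big\langle Y\log q+(1-Y)\log(1-q)\big\rangle+w\Big(1-\frac{2\langle qY\rangle}{\langle q+Y\rangle}\Big).\tag{1}$$

The excess risk is $\mathcal E(q)=\mathbb E L(q,Y)-\inf_{q'}\mathbb E L(q',Y)$. Put

$$P=\langle q\rangle,\qquad S=\langle\eta\rangle,\qquad I=\langle q\eta\rangle,\qquad f=\frac{P+S}2,\qquad D=\frac{I}{f}.$$

The map of Lux et al. (2026a), written for general $w$, is

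$$\Psi_{f,D}(q)=\frac{q\,[f+\frac w2D(1-q)]}{f+wq(1-q)}.\tag{2}$$

Their label-free estimate is $\hat\eta=\Psi_{\hat f,\hat D}(q)$, where $(\hat f,\hat D)$ is the unique positive solution of

$$\hat f=\tfrac12\langle q+\hat\eta\rangle,\qquad \hat D=\langle q\hat\eta\rangle/\hat f.\tag{3}$$

The map comes from a first-order condition. Our first result shows that, despite nonconvexity, this condition identifies the optimum.

**Proposition 1** (No spurious stationary points). *For every soft label $\eta\in(0,1)^N$, the loss $L(\cdot,\eta)$ has exactly one stationary point, its global minimizer. The map $q\mapsto\hat\eta$ is a bijection of $(0,1)^N$, with inverse $\eta\mapsto\arg\min L(\cdot,\eta)$.*

Hence $\hat\eta$ is the only decoder that is exact at every such optimum. If it were unstable, no other exact decoder could take its place.

### 3.2 THE BOUND

With $S_Y=\langle Y\rangle$, define the *volume spread*

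$$\rho=\max_{j:\,\eta_j>0}\ \frac1{\eta_j}\,\mathbb E\Big[\,Y_j\,\Big|\frac{S^2}{S_Y^2}-1\Big|\,\Big].\tag{4}$$

The integrand is zero when $Y_j=0$, and $\rho=0$ when $\eta=0$. The spread vanishes for soft labels and for masks of fixed volume, however strongly their voxels depend on each other. For independent binary labels with $n\ge1$ expected foreground voxels, $\rho=O(n^{-1/2})$.

**Theorem 1** (Excess risk controls the posterior). *There is an absolute constant $K$ such that, for all $N$ and $w$, every law of the mask and every output $q$,*

$$\boxed{\ \|\hat\eta-\eta\|^2\ \le\ K\,\Delta,\qquad \Delta=\mathcal E(q)+\rho^2f.\ }\tag{5}$$

*If also $S>0$ and $\Delta\le DS/K$, then $\log^2(\hat f/f)+\log^2(\hat D/D)\le K\Delta/(DS)$.*

Averaging over images bounds the error of any network in terms of its population excess risk. For $\rho=0$, Eq. (5) is the inequality that defines a strongly proper composite loss, here with a link that acts on the whole image.

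**Do small objects amplify errors?** Not when errors are measured by the loss. As $f\to0$, the slopes of $\Psi_{f,D}$ at both ends diverge, but the loss penalizes displacements there more heavily as well. The harder issue is that $(\hat f,\hat D)$ is read from the same imperfect output. The proof shows that Eq. (3), in suitable logarithmic coordinates, has a bounded Jacobian with determinant at least $\frac12$ for every output.

### 3.3 ONE IMAGE AND ONE MASK

The excess risk cannot be observed, but Theorem 1 also has a form without any probability model. Let $y$ be the actual mask of an image. Let $\bar y$ be the isotonic regression of $y$ on $q$, which is the best monotone calibration fitted with *that image's own labels*.

**Corollary 1** (Matching per-image isotonic regression). *For every mask $y\in[0,1]^N$ and every output $q$,*

$$\|\hat\eta-\bar y\|^2\le K\Big[L(q,y)-\inf_{\varphi}L(\varphi(q),y)\Big],\tag{6}$$

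*where $\varphi$ ranges over nondecreasing maps of $(0,1)$ to itself.*

The network may be far from Bayes optimal. It is enough that monotone post-processing cannot much reduce its loss on the image. The corollary applies equally to a batch treated as one image.

## 4 WHAT A SOFTMAX CHANGES

Now let $p$ and $\eta$ assign to each voxel a probability vector over the background $0$ and the foreground classes $1,\dots,C$. The loss is

$$L_C(p,\eta)=-\Big\langle\sum_{c=0}^C\eta_c\log p_c\Big\rangle+w\sum_{c=1}^C(1-D_c),\qquad D_c=\frac{2\langle p_c\eta_c\rangle}{\langle p_c+\eta_c\rangle}.\tag{7}$$

nnU-Net uses $w=1/C$. We allow zero entries, with $0\log0=0$. We write $\mathcal E_\eta(p)=L_C(p,\eta)-\min L_C(\cdot,\eta)$, and $\|\cdot\|^2$ now sums over classes. The labels are soft, so volume fluctuation plays no part in the following failures. Proofs are in Sup. B.

**Theorem 2** (Two classes rule out the bound). *For every $C\ge2$, $w>0$ and $\varepsilon>0$, there are an image size $N$, posteriors $\eta\ne\eta'$ and an output $p$ with*

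$$\mathcal E_\eta(p)=0,\qquad \mathcal E_{\eta'}(p)\le\varepsilon\,\|\eta-\eta'\|^2.$$

A decoder with $\|\hat\eta-\eta\|^2\le K\mathcal E_\eta$ for all posteriors would have to return $\eta$ at this $p$, which forces $K\ge1/\varepsilon$. Together with Theorem 1, this gives a dichotomy: **a linear excess-risk bound with a constant independent of the image exists if and only if $C=1$.**

**Theorem 3** (Four classes rule out identification). *For every $C\ge4$, $w>0$ and $\varepsilon>0$, there are an image size $N$ and posteriors $\eta,\eta'$ such that $L_C(\cdot,\eta)$ and $L_C(\cdot,\eta')$ have the same unique minimizer $p$. The set on which $p$ predicts class 1 is nonempty, and on all of it*

$$\boxed{\ \eta_1\ge1-\varepsilon\qquad\text{and}\qquad\eta_1'\le\varepsilon.\ }\tag{8}$$

The worst-case voxelwise error of every decoder is therefore at least $\frac12$, the error of ignoring the output. Unlimited data and exact optimization do not help.

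**Where does the ambiguity come from?** The construction has three organs and one diffuse class. The diffuse class is predicted only at a single voxel, for which all three organs compete. Suppose its posterior inside the organs rises. The organs' Dice then falls, and the same output attributes less of the contested voxel to them. This raises the overlap of the diffuse class, and with it the volume attributed to its faint response in the background. A larger volume weakens its Dice gradient, which is consistent with the higher posterior inside the organs. This loop closes at two distant points.

*Remark 1* (Sampled masks). The obstruction persists for independent hard labels. After replicating voxels, the common output of Theorem 3 has arbitrarily small excess risk under both laws, while the two posteriors stay fixed. Theorem 2 carries over with both excess risks at most $2\varepsilon\|\eta-\eta'\|^2$.

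## 5 DECODING SEVERAL CLASSES AT INFERENCE TIME

In both counterexamples, the diffuse class has Dice close to zero. Excluding such classes restores identification. For an output $p$ with positive entries, let

$$\mathcal K(p)=\big\{\text{posteriors }\eta:\ \langle p_c^2+\eta_c^2\rangle\le6\langle p_c\eta_c\rangle\ \text{ for }c=1,\dots,C\big\}.\tag{9}$$

This set is convex and compact. It contains $p$, and it contains every $\eta$ for which all $D_c\ge\frac13$. Put $F(\eta)=-N\nabla_pL_C(p,\eta)$ and $\|v\|_p^2=\langle\sum_cv_c^2/p_c\rangle$, so that $\|v\|\le\|v\|_p$. A dot denotes the inner product over classes.

**Theorem 4** (Recovery above Dice one third). *There is exactly one $\hat\eta\in\mathcal K(p)$ with*

$$\big\langle F(\hat\eta)\cdot(\eta-\hat\eta)\big\rangle\ge0\quad\text{for all }\eta\in\mathcal K(p).\tag{10}$$

*For any $\eta\in\mathcal K(p)$, let $G$ be $N$ times the gradient of $L_C(p,\eta)$ with respect to the logits. Then*

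$$\boxed{\ \|\hat\eta-\eta\|_p\le\|G\|_p.\ }\tag{11}$$

The decoder uses no labels, and it is exact whenever $p$ is stationary for a posterior in $\mathcal K(p)$. The constant is $1$ for all $C$, $w$ and class sizes. For CE alone, $\hat\eta=p$ and $G=p-\eta$, so Eq. (11) is then an equality.

## 6 CONCLUSION

With one foreground class, CE + Dice estimates the posterior as stably as CE does, up to an absolute constant and the volume spread, once its output is decoded. A softmax over several classes loses this guarantee and can lose the posterior entirely. There are two ways to retain a guarantee. With one sigmoid per class, the loss is a sum of binary losses and Theorem 1 applies to each. With a softmax, Theorem 4 applies as long as no class is poorly segmented.

### 6.1 LIMITATIONS

The constant $K$ given by our proof is very large, so Theorem 1 establishes uniformity and does not supply numerical error bars. It concerns squared error, not NLL. Exact identifiability for $C=2$ and $C=3$ without a Dice floor remains open. Theorem 4 assumes soft labels and uses the gradient rather than the excess risk, and we do not claim that $1/3$ is optimal. The counterexamples are worst cases, and we ran no experiments on how closely real data approach them. We omit the smoothing constant used in implementations of Dice.

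# Supplementary Material

## A THE EXCESS-RISK BOUND

We show that the fixed point is uniformly well conditioned (A.1), that the excess risk controls an imbalance $h$ (A.2), and that $h$ controls the decoding error (A.3). The symbol $\lesssim$ hides absolute constants only.

### A.1 THE FIXED POINT IS WELL CONDITIONED

Fix $q$ and let $u=q(1-q)$. For any $\lambda,b>0$, put

$$\theta=\frac b\lambda,\qquad k=\frac1{1+\lambda u},\qquad s=1-k,\qquad \psi=\frac{q+bu}{1+\lambda u}=kq+s\theta.\tag{12}$$

Then $\psi=\Psi_{f,D}(q)$ when $\lambda=w/f$ and $\theta=D/2$. Define

$$A=\langle kq\rangle,\qquad B=\theta\langle s\rangle=b\langle ku\rangle,\qquad J=\langle kq^2\rangle.$$

Substitution and Jensen's inequality give

$$\langle\psi\rangle=A+B,\qquad \langle q\psi\rangle-\theta\langle q+\psi\rangle=J-\theta(2A+B),\qquad \|\psi\|^2\le J+\theta B.\tag{13}$$

Eq. (3) is therefore equivalent to $\Phi=0$, where

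$$\Phi_1=\log\frac{\lambda(P+A+B)}{2w},\qquad \Phi_2=\log\frac{\theta(2A+B)}{J}.$$

**Lemma 1** (Conditioning). *$\Phi$ has a unique root $(\hat\lambda,\hat b)$, and for all $\lambda,b>0$,*

$$|\log(\hat\lambda/\lambda)|+|\log(\hat b/b)|\le8\big(|\Phi_1(\lambda,b)|+|\Phi_2(\lambda,b)|\big).$$

*Proof.* Let $A',B',J'$ be $A,B,J$ with one more factor $k$ inside the mean. Each is positive and at most its unprimed version. Since $\partial(\lambda k)/\partial\log\lambda=\lambda k^2$, the Jacobian of $\Phi$ in $(\log\lambda,\log b)$ is

$$\begin{pmatrix}\dfrac{P+A'+B'}{P+A+B}&\dfrac{B}{P+A+B}\\[3mm]-\dfrac{2(A-A')+B-B'}{2A+B}-\dfrac{J'}J&\dfrac{2A+2B}{2A+B}\end{pmatrix}.$$

Its entries are at most $2$ in absolute value. Using $A\le P$, its determinant is at least

$$\frac{(P+B')(2A+2B)+B(B-B')}{(P+A+B)(2A+B)}\ \ge\ \frac{2P(A+B)+B^2}{4P(A+B)+B^2}\ \ge\ \frac12.$$

The inverse Jacobian thus has $\ell_1$ operator norm at most $8$. Hadamard's theorem states that a $C^1$ map $\mathbb R^d\to\mathbb R^d$ with uniformly bounded inverse Jacobian is a diffeomorphism of $\mathbb R^d$ (Ortega & Rheinboldt, 1970). So $\Phi$ is invertible in these coordinates, and its inverse is $8$-Lipschitz in $\ell_1$. ∎

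Hats denote values at the root. There $\hat\theta=\langle q\hat\eta\rangle/\langle q+\hat\eta\rangle<1$, so $\hat\eta\in(0,1)^N$ by Eq. (12). Also $\hat J=\hat\theta(2\hat A+\hat B)$, so Eq. (13) gives

$$\hat J\ge\hat\theta\hat B,\qquad \|\hat\eta\|^2\le2\hat J\le2P.\tag{14}$$

### A.2 THE EXCESS RISK CONTROLS THE IMBALANCE

From now on $T=P+S$, and $\lambda=2w/T$ and $\theta=I/T\le\frac12$ take their true values. If $S=0$, then $\theta=b=0$ in Eq. (12). Define

$$e=\frac{|\psi-\eta|}{\psi+\eta},\qquad h=\big\langle e^2(q+\psi+\eta)\big\rangle.$$

Wherever $\psi>3\eta$, we have $e>\frac12$. This and $\psi+\eta\le2$ give

$$\langle\psi\rangle\le3S+4h,\qquad\|\psi-\eta\|^2\le2h.\tag{15}$$

**Lemma 2** (Descent). *If $\rho\le\frac14$, then $h\le120\,\mathcal E(q)+32\rho^2f$.*

*Proof.* Take $q'=q+u\zeta$ with $|\zeta|\le\frac12$, and fix a mask $Y$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-\frac12$, the CE term increases by at most $\langle(q-Y)\zeta+(q+Y)\zeta^2\rangle$.

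Let $I_Y,T_Y,\lambda_Y,\theta_Y$ be computed with $Y$ in place of $\eta$. The Dice term increases by exactly

$$-\lambda_Y\langle(Y-\theta_Y)u\zeta\rangle+\lambda_Y\frac{\langle(Y-\theta_Y)u\zeta\rangle\,\langle u\zeta\rangle}{T_Y+\langle u\zeta\rangle}.$$

This vanishes if $Y=0$. Otherwise put $Q=\langle(Y+\theta_Y)u\zeta^2\rangle$. Cauchy–Schwarz and $\langle(Y+\theta_Y)u\rangle\le2I_Y$ give

$$\langle(Y-\theta_Y)u\zeta\rangle^2\le2I_YQ,\qquad\langle u\zeta\rangle^2\le PQ/\theta_Y.$$

The denominator is at least $T_Y/2$, so the second term is at most $2\sqrt2\,\lambda_YQ\le3\lambda_YQ$.

Set $U=q+u\,\mathbb E[\lambda_Y\theta_Y]$ and $V=\eta+u\,\mathbb E[\lambda_YY]$. Adding the two estimates and averaging over $Y$, the risk increases by at most $\langle(U-V)\zeta+3(U+V)\zeta^2\rangle$. The choice $\zeta=-\frac16(U-V)/(U+V)$ yields

$$\Big\langle\frac{(U-V)^2}{U+V}\Big\rangle\le12\,\mathcal E(q).\tag{16}$$

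Compare $U$ and $V$ with $U_0=q+bu=\psi/k$ and $V_0=\eta/k$:

$$U-U_0=\frac{\lambda u}T\,\mathbb E\Big[\Big(\frac{T^2}{T_Y^2}-1\Big)\langle qY\rangle\Big],\qquad V-V_0=\lambda u\,\mathbb E\Big[\Big(\frac T{T_Y}-1\Big)Y\Big].$$

The ratio $T/T_Y$ lies between $1$ and $S/S_Y$, so Eq. (4) gives $|U-U_0|\le\rho U_0$ and $|V-V_0|\le\rho V_0$. Consequently

$$e\le\frac{|U-V|}{U_0+V_0}+\rho,\qquad U+V\le\tfrac54(U_0+V_0).$$

We also have $q+\psi+\eta\le2(U_0+V_0)$. Eqs. (16) and (15) now give

$$h\le60\,\mathcal E+2\rho^2\langle q+\psi+\eta\rangle\le60\,\mathcal E+8\rho^2T+8\rho^2h.$$

Since $8\rho^2\le\frac12$ and $T=2f$, the claim follows. ∎

### A.3 THE IMBALANCE CONTROLS THE DECODER

**Lemma 3** (Stability). *$\|\hat\eta-\eta\|^2\lesssim h$.*

*Proof.* If $h\ge T$, Eq. (14) gives $\|\hat\eta-\eta\|^2\le2P+S\le2h$. This covers $S=0$, where $e=1$. So assume $h<T$ and $S>0$, and put

$$\sigma=\theta S,\qquad X=\langle\psi-\eta\rangle,\qquad Z=\langle q(\psi-\eta)\rangle,\qquad W=J+\theta B.$$

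By Eq. (13) and $I=\theta T$,

$$A+B=S+X,\qquad J-\theta(2A+B)=Z-\theta X,\qquad\|\psi\|^2\le W=2\sigma+\theta X+Z.\tag{17}$$

Cauchy–Schwarz gives $X^2\le h(2S+X)$ and $|Z|\le\sqrt h\,\|\psi+\eta\|$. With Eq. (15), these imply

$$|X|\le h+\sqrt{2hS},\qquad|Z|\le2\sqrt{hW}+\sqrt2\,h.\tag{18}$$

In particular $\theta|X|\le h+\sigma/2$ and $|Z|\le W/2+\frac72h$. Inserting these into Eq. (17),

$$W\le5\sigma+9h.\tag{19}$$

Let $\delta=\sqrt{h/\sigma}$.

*Case 1: $\delta\le1/50$.* Eqs. (18) and (19) give $|X|\le1.01\,\delta S$ and $|Z|\le4.6\,\delta\sigma$. Hence $\theta(2A+B)\ge\theta(S+X)\ge0.97\sigma$. By Eq. (17), at the true pair

$$\Phi_1=\log\Big(1+\frac XT\Big),\qquad\Phi_2=-\log\Big(1+\frac{Z-\theta X}{\theta(2A+B)}\Big).$$

Thus $|\Phi_1|\le2\delta$ and $|\Phi_2|\le7\delta$, and Lemma 1 yields

$$|\log(\hat\lambda/\lambda)|+|\log(\hat b/b)|\le72\,\delta.\tag{20}$$

By Eq. (12), $|\log(\hat\eta/\psi)|\le72\delta<2$ at every voxel. Therefore $\|\hat\eta-\psi\|^2\lesssim\delta^2W\lesssim h$, and Eq. (15) completes this case.

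*Case 2: $\delta>1/50$.* Now $W\lesssim h$ by Eq. (19), so $\|\eta\|^2\lesssim h$ by Eq. (15). By Eq. (14), it suffices to show $\hat J\lesssim h$. Let $\kappa=\lambda/\hat\lambda$, so that $\hat k\le\max(1,\kappa)\,k$.

If $\kappa\le50$, then $\hat J\le50W\lesssim h$.

If $\kappa>50$, then $P+\hat A+\hat B=\kappa T$ gives $\hat B\ge(\kappa-2)T$. Moreover $\langle\hat s\rangle\le\langle s\rangle\le\langle\psi\rangle/\theta\le7T/\theta$, by Eq. (15) and $h<T$. Eq. (14) then gives

$$\hat J\ge\frac{\hat B^2}{\langle\hat s\rangle}\ge\frac{(\kappa-2)^2}7\,I\ge6\kappa I.$$

For an upper bound, split the voxels. Where $\psi\le3\eta$, we have $\hat kq^2\le\kappa q\psi\le3\kappa q\eta$. Elsewhere $\hat kq^2\le q\le4e^2q$. Hence $\hat J\le3\kappa I+4h\le\hat J/2+4h$, and so $\hat J\le8h$. ∎

**Theorem 1 (excess risk).** For $\rho\le\frac14$, Lemmas 2 and 3 give Eq. (5). For $\rho>\frac14$, Eq. (14) gives $\|\hat\eta-\eta\|^2\le4f\le64\rho^2f$.

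For the second statement, $\Delta\le DS/K\le2f/K$ forces $\rho\le\frac14$ once $K\ge32$. Lemma 2 then gives $\delta^2\le240\Delta/(DS)\le240/K$, which is Case 1 for large $K$. Apply Eq. (20) with $f=w/\lambda$ and $D=2b/\lambda$. ∎

## B TWO POSTERIORS WITH ONE OUTPUT

### B.1 THE CONSTRUCTION

We use $n=1$ organ for Theorem 2 and $n=3$ organs for Theorem 3. The diffuse class is $d=n+1$. Fix integers $a,m$ and parameters $\xi=(x,y,t)$ with $0<x,y<1$ and $t>nx$. The image has the following regions, each with an intended label.

| region | voxels | posterior | label |
|---|---|---|---|
| organ $O_i$, $i\le n$ | $a$ | $\eta_i=1-x$, $\eta_d=x$ | $i$ |
| contested voxel $v$ | $1$ | $\eta_d=y$; the rest is background ($n=1$) or split equally among the organs ($n=3$) | $d$ |
| halo $H$ | $ma^2$ | $\eta_d=(t-nx)/(ma)$; the rest is background | $0$ |

Each further class $c>d$ receives one voxel with $\eta_c=1$ and label $c$. The image is then padded to size $N$ with certain background.

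On a padding voxel, any output other than certain background has larger CE and no larger Dice. Every minimizer is therefore certain background there, and we drop these voxels from all sums. Put

$$T_c(p)=\frac1a\sum(p_c+\eta_c),\qquad\theta_c=\frac{D_c}2,\qquad\Theta=\sum_{c\ge1}\theta_c,\qquad\tau=\frac a{2wN}.$$

Up to an additive constant,

$$\frac{L_C}{2w}=-\frac\tau a\sum_{\text{voxels}}\sum_c\eta_c\log p_c-\Theta(p).\tag{21}$$

Let $p^\circ$ be the hard output given by the labels, and let $T_c^\circ,\theta_c^\circ$ be the values there. Define the *pulls* $g_c=(\eta_c-\theta_c^\circ)/T_c^\circ$ and $g_0=0$. For every $p$ and $c\ge1$,

$$\theta_c(p)-\theta_c^\circ=\frac{T_c^\circ}{T_c(p)}\cdot\frac1a\sum_{\text{voxels}}g_c\,(p_c-p_c^\circ).\tag{22}$$

As $a\to\infty$,

$$T_i^\circ\to2-x,\qquad\theta_i^\circ\to\frac{1-x}{2-x},\qquad T_d^\circ\to t,\qquad a\theta_d^\circ\to\frac yt.$$

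Call a class with positive posterior, other than the label, a *rival*. Up to symmetry, each of $O_i$, $v$ and $H$ has one. Write $\phi(x)=(1-x)^2/[x(2-x)^2]$. On the three regions, the ratio $(g_{\rm label}-g_{\rm rival})/\eta_{\rm rival}$ converges to

$$r_O=\phi(x)-\frac1t,\qquad r_H=\frac{my}{t^2(t-nx)}-\frac1t,\qquad r_v=\begin{cases}\dfrac y{t(1-y)},&n=1,\\[3mm]\dfrac3{1-y}\Big[\dfrac yt+\dfrac{1-x}{(2-x)^2}\Big]-\dfrac1{2-x},&n=3.\end{cases}\tag{23}$$

Call $\xi$ *admissible* if $r_O,r_H>0$ and, when $n=3$, also $(1-y)/3<(1-x)/(2-x)$. Admissibility implies $r_v>0$. Write $r=(r_O,r_v,r_H)$.

**Lemma 4** (What the minimizer records). *Fix $m$, a compact set $\Xi$ of admissible parameters, and $\gamma>0$. For all large $a$, and then all large $N$, the loss has a unique minimizer for every $\xi\in\Xi$. It vanishes wherever $\eta$ does. It gives each rival the probability $\tau/\tilde r_O$, $\tau/\tilde r_v$ or $\tau/\tilde r_H$ on the respective region, where $\tilde r(\xi)$ is continuous and within $\gamma$ of $r(\xi)$ on $\Xi$.*

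*Proof.* All estimates are uniform on $\Xi$.

*Step 1: $p^\circ$ is the unique maximizer of $\Theta$.* For large $a$, admissibility makes each foreground pull $g_c$ positive where $c$ is the label and negative elsewhere. The only exception is $g_d$ on the organs, where $g_d<g_i$ because $r_O>0$. In particular, the label has the strictly largest pull at every voxel.

For any $p$, let $z_i=\frac1a\sum_{O_i}(1-p_i)$. Since $T_d(p)\ge t$, Eq. (22) gives

$$\theta_d(p)-\theta_d^\circ\le\frac xt\sum_iz_i.$$

For organ $i$, setting $p_i=0$ wherever $\eta_i=0$ does not decrease $\theta_i$, and afterwards $T_i\le T_i^\circ+1/a$. Eq. (22) then gives

$$\theta_i(p)-\theta_i^\circ\le-\frac{1-x-\theta_i^\circ}{T_i^\circ+1/a}\,z_i.$$

The classes $c>d$ already have Dice $1$. Summing,

$$\Theta(p)-\Theta(p^\circ)\le-\big(xr_O+o(1)\big)\sum_iz_i\qquad(a\to\infty).$$

A maximizer therefore has all $z_i=0$. Every term in Eq. (22) is then nonpositive, and all of them vanish only at $p=p^\circ$.

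*Step 2: adding CE.* Fix $a$ and let $N\to\infty$, so that $\tau\to0$. Minimizers of Eq. (21) exist by lower semicontinuity. CE is nonnegative, so comparison with a fixed interior point near $p^\circ$ shows that their value of $\Theta$ tends to the maximum. By Step 1 and compactness, they tend to $p^\circ$.

Now consider moving mass at one voxel between the label and a class $c$. If $\eta_c=0$, the strict gap between the pulls forces $p_c=0$. Otherwise $p_c>0$, and stationarity gives

$$p_c=\frac{\tau\eta_c}{g_{\rm label}-g_c+o(1)}.\tag{24}$$

All minimizers thus lie in the convex set where $p$ has the support of $\eta$ and every rival has probability at most $M\tau$, with $M$ independent of $N$. On this set, in the rival coordinates, the Hessian of the first term of Eq. (21) is at least $\min\eta_{\rm rival}/(aM^2\tau)$ times the identity. The Hessian of $\Theta$ stays bounded. For small $\tau$ the loss is strictly convex there, so the minimizer is unique.

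Uniqueness makes the minimizer constant on each region and symmetric in the organs. With compactness, it also gives continuity in $\xi$. Eq. (24) and the limits (23) give the remaining claim. ∎

### B.2 MATCHING TWO PARAMETER POINTS

Both $\phi$ and $\chi(x)=(1-2x)/(2-x)^2$ have negative derivative on $(0,1)$, and $\phi(x)<1/(4x)$. Fix $0<x_0<\frac12<x'<1$ and put

$$t_0=\frac1{\phi(x_0)-\phi(x')}>4x_0.$$

**Theorem 3 (four classes).** Take $n=3$, $x_0<\varepsilon$ and $x'>1-\varepsilon$. Choose $y'\in(0,1)$ with

$$\frac{3(1-x')}{(1-y')(2-x')^2}-\frac1{2-x'}=\chi(x_0).$$

This is possible because the left side runs from $\chi(x')<0$ to infinity, while $\chi(x_0)>0$. Its positivity also gives $(1-y')/3<(1-x')/(2-x')$.

The second posterior has parameters $\xi'=(x',y',m^{1/3})$. By Eq. (23), as $m\to\infty$,

$$r(\xi')\to r^*=\big(\phi(x'),\ \chi(x_0),\ y'\big).$$

In particular, $\xi'$ is admissible for large $m$.

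For the first posterior, take $\xi=(x,\beta/m,t)$. As $m\to\infty$, locally uniformly,

$$r(\xi)\to\Gamma(x,\beta,t)=\Big(\phi(x)-\frac1t,\ \ \chi(x),\ \ \frac\beta{t^2(t-nx)}-\frac1t\Big).$$

With $\beta_0=t_0^2(t_0-nx_0)(y'+1/t_0)>0$, we have $\Gamma(x_0,\beta_0,t_0)=r^*$. After reordering rows and columns, the Jacobian of $\Gamma$ is triangular with nonzero diagonal.

Choose a small closed ball $\mathcal B$ around $(x_0,\beta_0,t_0)$ on which $\Gamma$ is a diffeomorphism onto its image, its components are positive, and $0<x<\min(\varepsilon,\frac12)$, $\beta>0$, $t>nx$. For large $m$, all the corresponding $\xi$ are admissible. The Brouwer degree of $\Gamma$ on $\mathcal B$ at $r^*$ is $\pm1$. Hence there is $\gamma>0$ such that every continuous map within $2\gamma$ of $\Gamma$ on $\mathcal B$ takes every value within $2\gamma$ of $r^*$.

Choose $m$ so that both limits above hold within $\gamma$. Apply Lemma 4 to the set consisting of $\xi'$ and the parameters from $\mathcal B$, choosing $a$ and then $N$. Some $\xi$ from $\mathcal B$ now satisfies $\tilde r(\xi)=\tilde r(\xi')$ exactly, so the two unique minimizers coincide. They predict class 1 precisely on $O_1$, where $\eta_1=1-x$ and $\eta_1'=1-x'$. ∎

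**Theorem 2 (two classes).** Take $n=1$, $x_0=\frac14$, $x'=\frac34$ and $y'=\frac12$. Repeat the argument with $x=x_0$ fixed, using only the variables $(\beta,t)$ and the components $(r_O,r_H)$. For one fixed $m$, all large $a$, and then all large $N$, we obtain minimizers $p$ and $p'$ that agree everywhere except at $v$.

At $v$, their background probabilities lie in $[\tau/M,M\tau]$, where Lemma 4 allows $M$ to be independent of $a$ and $N$. Under $\eta'$, their CE terms therefore differ by at most $(2\log M+1)/N$ for large $N$. By Eq. (22), their weighted Dice terms differ by at most $2wM\tau/(am^{1/3})\le M/N$. Hence

$$\mathcal E_\eta(p)=0,\qquad\mathcal E_{\eta'}(p)\le\frac{2\log M+1+M}N,\qquad\|\eta-\eta'\|^2\ge\frac a{4N}.$$

Taking $a$ large proves the theorem. ∎

**Remark 1 (sampled masks).** Replicating all voxels equally leaves $\min L_C$ unchanged, because averaging an output over replicas preserves Dice and does not increase CE. For one class, let $D_Y\in[0,1]$ be the Dice against a sampled mask. Then

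$$|\mathbb ED_Y-D|=\big|\mathbb E[D_Y(T-T_Y)]\big|/T\le\mathbb E|S_Y-S|/S.$$

For independent labels this tends to zero under replication, uniformly in $p$. CE is linear in the mask, so the excess risks converge to their soft-label values. ∎

## C DEFERRED PROOFS

**Proposition 1 (no spurious stationary points).** Use the notation of Sup. A.2, and let $g=\lambda(\eta-\theta)$. Stationarity reads $g=(q-\eta)/u$. This is equivalent to $\eta=\psi$, and by Lemma 1 to $\eta=\hat\eta$.

Let $H=\eta/q^2+(1-\eta)/(1-q)^2$. The second derivative of the loss in a direction $z$ is

$$\langle Hz^2\rangle+\frac2T\langle gz\rangle\langle z\rangle\ \ge\ \langle Hz^2\rangle-\frac{\langle(g-1)z\rangle^2}{2T}\ \ge\ \langle Hz^2\rangle\Big(1-\frac1{2T}\Big\langle\frac{(g-1)^2}H\Big\rangle\Big).$$

At a stationary point,

$$\frac{(g-1)^2}H=\frac{(q^2-\eta)^2}{\eta(1-q)^2+(1-\eta)q^2}.$$

This is convex in $\eta$, being a square over a positive affine function. It equals $q^2<2q$ at $\eta=0$ and $(1+q)^2<2(1+q)$ at $\eta=1$. It is therefore below $2(q+\eta)$, and its mean is below $2T$. Every stationary point is thus a nondegenerate local minimum.

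In logit coordinates the loss is smooth and coercive on $\mathbb R^N$. Its critical points are isolated, so every gradient-flow trajectory converges to one of them. Their basins are open and disjoint, and they cover the connected space $\mathbb R^N$. There is therefore exactly one. Each $\eta$ then equals $\hat\eta$ for exactly one $q$. ∎

**Corollary 1 (isotonic regression).** Isotonic regression satisfies $\langle(y-\bar y)\varphi(q)\rangle\le0$ for nondecreasing $\varphi$, and $\langle(y-\bar y)\varphi(\bar y)\rangle=0$ for every $\varphi$ (Robertson et al., 1988). In particular $\langle y\rangle=\langle\bar y\rangle$.

Write the CE term as $-\langle y\operatorname{logit}q\rangle-\langle\log(1-q)\rangle$. The first property then gives $L(q,y)\ge L(q,\bar y)$. The second gives $L(q',y)=L(q',\bar y)$ whenever $q'$ is a function of $\bar y$.

Given any output, sort its entries in the order of $\bar y$ and then average them over the level sets of $\bar y$. By the rearrangement and Jensen inequalities, neither step increases $L(\cdot,\bar y)$. The result is a nondecreasing function of $\bar y$, and hence of $q$. So $\inf_\varphi L(\varphi(q),y)\le\inf L(\cdot,\bar y)$.

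The bracket in Eq. (6) is therefore at least the excess risk for the soft label $\bar y$. Apply Theorem 1 with $\rho=0$. ∎

**The spread of independent labels.** Given $Y_j=1$, the count $M=NS_Y\ge1$ has mean in $[n,n+1]$ and variance at most $n$. If $M\ge n/2$, then $|n^2/M^2-1|\le6|M-n|/n$. By Chernoff's bound, the event $M<n/2$ has probability at most $e^{-n/8}$. Hence $\rho\le6\sqrt{n+1}/n+n^2e^{-n/8}$. ∎

**Theorem 4 (recovery above Dice one third).** We have $F_0=\eta_0/p_0$ and $F_c=\eta_c/p_c+2wg_c$ for $c\ge1$. Here $g_c=(\eta_c-\theta_c)/T_c$, with $T_c=\langle p_c+\eta_c\rangle$ and $\theta_c=\langle p_c\eta_c\rangle/T_c$.

Fix a foreground class and drop its index. Differentiate with respect to $\eta$ in a direction $z$, and put $\alpha=\langle z\rangle/T$. Then $\dot\theta=\langle pz\rangle/T-\theta\alpha$, and

$$T\langle z\dot g\rangle=\langle z^2\rangle-\alpha\langle(p+\eta)z\rangle+2\alpha^2\langle p\eta\rangle=\Big\|z-\frac\alpha2(p+\eta)\Big\|^2+\frac{\alpha^2}4\Big(6\langle p\eta\rangle-\langle p^2+\eta^2\rangle\Big).$$

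This is nonnegative on $\mathcal K(p)$. Integrating along a segment of this convex set and summing over classes gives

$$\big\langle(F(\eta)-F(\eta'))\cdot(\eta-\eta')\big\rangle\ge\|\eta-\eta'\|_p^2\qquad\text{for all }\eta,\eta'\in\mathcal K(p).\tag{25}$$

A variational inequality with a continuous operator on a nonempty compact convex set has a solution (Hartman & Stampacchia, 1966). So Eq. (10) has one, and Eq. (25) makes it unique.

Finally, let $\bar F=p\cdot F(\eta)$ at each voxel. The chain rule for the softmax gives $G_c=-p_c\,(F_c(\eta)-\bar F)$. The entries of $\eta-\hat\eta$ sum to zero at each voxel, so Eqs. (25) and (10) yield

$$\|\eta-\hat\eta\|_p^2\le\big\langle F(\eta)\cdot(\eta-\hat\eta)\big\rangle=-\Big\langle\sum_c\frac{G_c(\eta_c-\hat\eta_c)}{p_c}\Big\rangle\le\|G\|_p\,\|\eta-\hat\eta\|_p.\qquad∎$$
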